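# Anytime Model Selection in Smoothed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing among $M$ reward models in a bandit problem costs $\mathrm{poly}(M)$ regret in the worst case. A well-conditioned exploration distribution reduces this to $\log M$, but for overlapping models the regret then grows as $n^{2/3}$. We show that both barriers disappear if the features receive a single small Gaussian perturbation before learning starts. An optimistic master algorithm then attains $\sqrt n$ regret with logarithmic dependence on $M$, at all times, with no forced exploration and no eigenvalue condition. The models may overlap, the perturbation may be a smooth function of the action, and the features of the true model need not be perturbed. This follows from a general theorem, which also covers non-linear and non-parametric models: up to logarithms, the eluder dimension of a smoothed class is at most its entropy plus a term set by the noise level. We also give a lower bound that matches under the usual normalization, and a polynomial-time algorithm for sparse models.

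## 1 Introduction

A bandit algorithm is only as good as its reward model, and practitioners usually have many candidate models. In supervised learning, choosing among $M$ of them costs about $\log M$ samples. Agarwal et al. (2017) asked whether bandit model selection can be equally cheap.

Kassraie et al. (2023) study this question for $M$ linear models of dimension $d$ on a fixed action set. Their algorithm ALExp evaluates all agents on shared data. Its regret is of order $n^{3/4}\sqrt{\log M}+C_{\min}^{-1}\sqrt{n\log^3M}$, where $C_{\min}$ is the smallest eigenvalue of the best design for the concatenated features. They conjecture that the forced exploration behind the $n^{3/4}$ term is avoidable, because data gathered by no-regret agents may already be diverse enough. They also leave $\log M$ regret open for non-parametric classes.

Two obstacles stand in the way.

1. *Some condition on the features is necessary.* If model $j$ is spanned by the indicator of action $j$, the problem is an $M$-armed bandit, with regret $\Omega(\sqrt{Mn})$. Conditions on $C_{\min}$ are restrictive. When the concatenated features have norm at most one, taking traces gives $C_{\min}\le 1/(Md)$. When two models share a feature, $C_{\min}=0$.
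2. *A good design is not sufficient.* For overlapping models drawn from a large, well-conditioned dictionary, the regret can be $\Omega(n^{2/3})$ (Hao et al., 2020).

We show that both obstacles are unstable. Let an adversary choose the features, add Gaussian noise of size $\rho$ to them **once**, and reveal the result. Let the adversary then choose the reward. Under the normalization of Kassraie et al., optimism on $K$ actions attains

$$
R(n)=\tilde O\Big(H\sqrt n+\frac{\sqrt{Hn}}{\rho}\Big),\qquad H\approx d+\log M+\log K,
$$

simultaneously for all $n$ (Corollary 3). This is optimal up to logarithms for small $\rho$ (Theorem 4). It is one case of a bound for arbitrary smoothed classes (Theorem 2).

The difficulty is that no fresh randomness enters the features during learning. The learner sees the perturbation and may repeat a few actions forever, so its design matrix need not satisfy any restricted eigenvalue condition. We use a volume argument instead. It shows that *no* sequence of actions can keep surprising the learner for long (Theorem 6).

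*Table 1: Dependence on $n$ and $M$ in bandit model selection. Other parameters are suppressed.*

| | Regret | Condition on features | Fixed actions | Models |
|---|---|---|---|---|
| Agarwal et al. (2017) | $\mathrm{poly}(M)\sqrt n$ | none | ✓ | general |
| Hao et al. (2020) | $n^{2/3}(\log M)^{1/3}$ | eigenvalue | ✓ | sparse |
| Kassraie et al. (2023) | $n^{3/4}\sqrt{\log M}+\sqrt{n\log^3M}$ | eigenvalue | ✓ | disjoint linear |
| Sivakumar et al. (2020) | $\sqrt{n\log M}/\rho$ | new noise at every step | ✗ | norm-structured |
| This paper | $\sqrt{n\log M}/\rho+\sqrt n\log M$ | one perturbation | ✓ | general |

## 2 Related Work

Black-box model selection treats base algorithms as arms and pays a polynomial price in $M$ (Agarwal et al., 2017; Pacchiano et al., 2020). Sparse linear bandits are the case in which the models are all subsets of $d$ features from a dictionary of size $p$. Without assumptions the regret is $\tilde\Theta(\sqrt{dpn})$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). With a good design and large $p$, it is of order $n^{2/3}$ (Hao et al., 2020; Jang et al., 2022). Dimension-free $\sqrt n$ rates on fixed action sets are known for the hypercube (Lattimore et al., 2015), and under a good design with a minimum signal strength (Hao et al., 2020).

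Curvature of the action set can also supply exploration (Banerjee et al., 2023; Ben Yahmed et al., 2026), and Kassraie et al. suggest this route. Our argument uses no curvature.

Smoothed analysis is due to Spielman and Teng (2004). Kannan et al. (2018) brought it to contextual bandits. The closest earlier result is that of Sivakumar et al. (2020), who obtain $\tilde O(\sqrt{nd\log p}/\rho)$ for sparse parameters. These works, like smoothed online learning (Block et al., 2022), use new randomness at every step. They do not apply when the same actions recur.

The eluder dimension, the optimistic rule we use, and the reduction from regret to eluder dimension are due to Russo and Van Roy (2013). Good bounds on this dimension are known for few classes beyond generalized linear ones, and it is exponential even for one ReLU neuron (Li et al., 2022). To our knowledge, it has not been analyzed under smoothing.

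## 3 Problem Setting

There are $M$ models $\Theta_1,\dots,\Theta_M$ with union $\Theta$. Each hypothesis $\theta\in\Theta$ defines a function $r_\theta:\mathcal X\to\mathbb R$. The reward is $r=r_{\theta^\star}$ for an unknown $\theta^\star\in\Theta_{j^\star}$.

Fix finite sets $\mathcal X_1\subseteq\mathcal X_2\subseteq\dots\subseteq\mathcal X$. At step $t$ the learner picks $x_t$ from a nonempty set $\mathcal A_t\subseteq\mathcal X_t$. It observes $y_t=r(x_t)+\xi_t$, where $\xi_t$ is conditionally 1-sub-Gaussian. The regret is

$$
R(n)=\sum_{t\le n}\Big(\max_{x\in\mathcal A_t}r(x)-r(x_t)\Big).
$$

A fixed finite action set is the case $\mathcal A_t=\mathcal X_t=\mathcal X$. For a continuous domain, take $\mathcal A_t=\mathcal X_t$ to be finer and finer grids.

The class $\{r_\theta\}$ is drawn once and revealed to everyone. The choice of $\theta^\star$ may depend on this draw. The set $\mathcal A_t$ may depend on the draw and on the history.

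**Smoothed linear models.** Our main example starts from arbitrary features $\psi_1,\dots,\psi_p$ and sets

$$
\phi_i=\psi_i+\rho\, g_i,\qquad r_\theta(x)=\langle\theta,\phi(x)\rangle. \tag{1}
$$

Here $\rho\in(0,1]$, and the $g_i$ are independent centered Gaussian processes with a kernel $k$ such that $k(x,x)\le1$. *White noise* means $k(x,x')=\mathbf 1\{x=x'\}$. Model $j$ is the unit ball on a set $J_j$ of at most $d$ features. These sets may overlap.

**General smoothed classes.** The analysis uses only the following structure.

**Definition 1.** A random class is *$(q,\Gamma)$-smoothed* if $r_\theta=u_\theta+f_\theta$, where:

1. The functions $u_\theta$ are deterministic and span a space of dimension at most $q$.
2. $f$ is a Gaussian field with $\mathrm{Cov}(f_\theta(x),f_{\theta'}(x'))=k(x,x')\,c(\theta,\theta')$, for kernels with $k(x,x)\le1$ and $c(\theta,\theta)\le1$.
3. For every $m$, each linear combination $Y$ of values of $f$ on at most $m$ actions and $2m$ hypotheses satisfies $|\mathbb EY|\le\Gamma(m)\sqrt{\mathrm{Var}\,Y}$.

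The first condition exempts a low-dimensional part from smoothing. The third measures the mean in units of the noise. A centered field has $\Gamma=0$, however ill-conditioned its kernels are.

**Entropy.** Before the draw, fix $\delta\in(0,1)$, finite sets $\mathcal N_n\subseteq\Theta$ and numbers $\alpha_n\in[0,1]$. The realized class is *covered* if, for every $n$, each $r_\theta$ is uniformly within $\alpha_n$ on $\mathcal X_n$ of some $r_{\theta'}$ with $\theta'\in\mathcal N_n$. Let $H_n$ be a fixed nondecreasing sequence with

$$
H_n\ge\log\big(4n^2|\mathcal X_n||\mathcal N_n|/\delta\big)+n\alpha_n .
$$

Covering each model separately shows that $M$ enters $H_n$ only through an additive $\log M$.

Let $B_n=\max\{1,\sup_{\theta\in\Theta,\,x\in\mathcal X_n}|r_\theta(x)|\}$. We assume that the extrema below are attained, and we write $C$ for absolute constants.

## 4 Method

We arrange the optimistic rule of Russo and Van Roy (2013) as a master over $M$ agents. As in ALExp, all data are shared, and the master scores every suggestion without playing it. Let $\mathcal L_t(\theta)=\sum_{s\le t}(y_s-r_\theta(x_s))^2$.

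> **Algorithm 1.** Set $\mathcal C_0=\Theta$. For $t=1,2,\dots$:
>
> 1. Receive a suggestion $x_{t,j}\in\mathcal A_t$ from each agent $j$.
> 2. Play the suggestion $x_t$ that maximizes $\max_{\theta\in\mathcal C_{t-1}}r_\theta(x_{t,j})$.
> 3. Observe $y_t$ and set $\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_{\Theta}\mathcal L_t+10H_t\}$.

Agent $j$ is *optimistic* if it suggests a maximizer over $\mathcal A_t$ of $\max_{\theta\in\mathcal C_{t-1}\cap\Theta_j}r_\theta(x)$ whenever $\mathcal C_{t-1}\cap\Theta_j$ is nonempty.

The algorithm uses neither the horizon, nor an exploration distribution, nor the law of the perturbation. For linear models, scoring an action takes $M$ convex programs in $d$ variables.

## 5 Main Results

**Theorem 2 (Cumulative regret).** *Let the class be $(q,\Gamma)$-smoothed, and put*

$$
m_n=\max\{q,\lceil4H_n\rceil\},\qquad D_n=\frac{(\Gamma(m_n)+2m_n)^2}{m_n}.
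$$

*With probability at least $1-\delta$ over the class, the following holds provided the class is covered. For every $\theta^\star$, if agent $j^\star$ is optimistic, then with probability at least $1-\delta$ Algorithm 1 satisfies*

$$
R(n)\le C\big(B_n+\sqrt{H_n}\big)\sqrt{nD_n}\,\log^2(64nB_nD_n)\qquad\text{for all }n\ge1 .
$$

*If all agents are arbitrary, the same bound holds for $\sum_{t\le n}\big(\max_j r(x_{t,j})-r(x_t)\big)$.*

By the last statement, the master competes with the best suggestion at each step, whatever the agents do.

**Corollary 3 (Linear models).** *Consider (1) on $K$ actions, with $\|\psi_{J_j}(x)\|\le1$ for all $j$ and $x$. Any fixed set of at most $d$ features may be left unperturbed. Let $H=d+\log(MK/\delta)$. With probability at least $1-2\delta$ over the features, Theorem 2 applies and gives the rates below. The conditions concern only the perturbed features, and $\tilde O$ hides powers of $\log(2nH/\rho)$.*

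| | Perturbation | Further condition | Regret |
|---|---|---|---|
| (a) | white noise | $\Vert\psi(x)\Vert\le1$ for the whole dictionary | $\tilde O(H\sqrt n+\sqrt{Hn}/\rho)$ |
| (b) | white noise | none | $\tilde O(H\sqrt n/\rho)$ |
| (c) | Brownian, $k=\frac{1+\min(x,x')}2$ on $[0,1]$ | $\Vert\psi_{J_j}(x)-\psi_{J_j}(x')\Vert^2\le\lvert x-x'\rvert$ | $\tilde O(H\sqrt n/\rho)$ |
| (d) | any kernel $k$ | $\sum_{i\in J_j}\Vert\psi_i\Vert_k^2\le1$ in RKHS norm | $\tilde O(H\sqrt n+\sqrt{Hn}/\rho)$ |

The unperturbed features may be those of the true model, and the learner need not know which they are. In that case the reward is a worst-case linear function, and only the irrelevant features are generic.

On $[0,1]^{d_0}$, grids of mesh $n^{-O(1)}$ replace $\log K$ by $O(d_0\log n)$. For Hölder rewards, such grids add $O(\log n)$ regret against the continuous optimum.

A learner who knows $j^\star$ has regret $\tilde O(d\sqrt n)$ for bounded rewards. The next result shows that the extra term in (a) is the true price of model selection.

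**Theorem 4 (Lower bound).** *Let $\rho\le1/2$ and $\kappa=\lceil\rho^{-2}\rceil$ satisfy $\rho^2d\log\kappa\le1/400$. There is an instance of case (a), with $M=K=\kappa^d$ and standard Gaussian reward noise, for which the following holds with probability at least $1-3/K$ over the features. For every algorithm and every $n\ge d/\rho^2$, some $\theta^\star$ gives*

$$
\mathbb E R(n)\ge\frac{\sqrt{dn}}{26\rho}.
$$

Here $H=\tilde O(d)$ and $1/\rho\ge\sqrt d$, so the upper bound (a) is $\tilde O(\sqrt{dn}/\rho)$.

For sparse models $M=\binom pd$, and enumerating them is too slow. A different algorithm avoids this.

**Theorem 5 (Polynomial time).** *Consider (1) on a fixed set of $K$ actions, with $|\psi_i(x)|\le1$ and white noise on every feature. There is an algorithm, given $\phi,d,\rho,\delta$, that runs in time polynomial in $p$, $K$ and $n$ and has the following guarantee with probability at least $1-\delta$ over the features. For every $d$-sparse $\theta^\star$ with $\|\theta^\star\|_\infty\le1$ and $|r|\le1$, with probability at least $1-\delta$,*

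$$
R(n)\le \frac{d^{3/2}\sqrt n}{\rho}\,\mathrm{polylog}\Big(\frac{2pKn}{\delta}\Big)\qquad\text{for all }n\ge1 .
$$

### 5.1 Proof Sketch

Optimism loses $\varepsilon$ at step $t$ only if some hypothesis fits the earlier data but errs by $\varepsilon$ at $x_t$. Our central result bounds how often this can happen.

**Theorem 6 (Smoothed eluder dimension).** *Let the class be $(q,\Gamma)$-smoothed. Fix finite sets $\mathcal X'\subseteq\mathcal X$ and $\Theta'\subseteq\Theta$, and an integer*

$$
m\ge\max\big\{q,\ 2\log(2|\mathcal X'||\Theta'|^2/\delta)\big\}.
$$

*Put $D=(\Gamma(m)+2m)^2/m$. With probability at least $1-\delta$, the following holds for every $B\ge1$ that bounds $|r_\theta(x)|$ on these sets, every $\varepsilon\in(0,2B]$ and every $\beta\ge\varepsilon^2$. If $x_t\in\mathcal X'$ and $h_t=r_{\theta_t}-r_{\theta_t'}$, with $\theta_t,\theta_t'\in\Theta'$, satisfy*

$$
|h_t(x_t)|\ge\varepsilon,\qquad\sum_{s<t}h_t(x_s)^2\le\beta\qquad(t=1,\dots,N), \tag{2}
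$$

*then*

$$
N\le10^6\,D\,\Lambda^4\,\beta/\varepsilon^2,\qquad\text{where }\Lambda=\lceil\log_2(64BD/\varepsilon)\rceil .
$$

*In particular, the $\varepsilon$-eluder dimension of the restricted class is at most $10^6D\Lambda^4$.*

For a centered field this is $\tilde O(\log|\mathcal X'|+\log|\Theta'|)$, for *every* pair of kernels $k$ and $c$.

The proof assigns a volume $v(S)$ to each tuple of $m$ actions, and a volume $w(I)$ to each tuple of $m$ differences of hypotheses. The product $v(S)w(I)$ governs the $m\times m$ table of values in two ways. It bounds the determinant from above and the Frobenius norm from below.

Each bound fails with probability at most $e^{-m^2/2}$, whereas there are only $(|\mathcal X'||\Theta'|^2)^m$ tables. Both bounds therefore hold for all tables at once, so it does not matter how the actions were chosen.

Now cut a sequence satisfying (2) into groups. Each diagonal block is nearly triangular and contains a large minor, so $v(S_\ell)w(I_\ell)$ is large. The block to its right is small, so $v(S_\ell)w(I_{\ell+1})$ is small. Hence $w$ halves from each group to the next, which can happen only logarithmically often.

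### 5.2 Discussion

**Forced exploration.** Theorem 2 gives the conclusion that Kassraie et al. anticipated: data collected while optimizing suffice for model selection. They proposed to reach it through assumptions on the agents, whereas our assumption is on the features. The $M$-armed example shows that assumptions on the agents alone cannot give $\log M$ regret.

**Non-linear and non-parametric classes.** Definition 1 does not require linearity. If $(\theta,x)\mapsto\mathbb Ef_\theta(x)$ has norm at most $\Gamma_0$ in the RKHS of $k\otimes c$, then $\Gamma(m)=\Gamma_0$ is admissible by the reproducing property.

Suppose also that $q=0$, rewards are bounded, there are $K$ actions, and each model has $\alpha$-covers of log-size $\alpha^{-\gamma}$ in the sense of Section 3. Taking $\alpha_n=n^{-1/(1+\gamma)}$ in Theorem 2 gives

$$
R(n)=\tilde O\Big(\sqrt n\,\big(n^{\gamma/(1+\gamma)}+\Gamma_0+\log(MK/\delta)\big)\Big).
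$$

This is sublinear for $\gamma<1$, and the number of models contributes only an additive $\sqrt n\log M$. We have not optimized the exponent.

**Limits of the result.** Smoothing is an assumption on the instance. A learner cannot create it by adding noise to all features, because the reward would then leave the model class.

The product form of the covariance also matters. A centered field with independent entries, of variance one when $\theta=x$ and zero otherwise, is again a multi-armed bandit.

We do not know whether cases (b) and (c) have the optimal dependence on $H$, or whether the factor $d^{3/2}$ in Theorem 5 is optimal.

## 6 Conclusion

The known barriers to $\sqrt n$ regret with logarithmic dependence on $M$ do not survive a single Gaussian perturbation. After smoothing, the entropy that governs supervised learning also controls exploration, and optimism is enough. Two natural questions remain: whether Theorem 6 extends to non-Gaussian perturbations, and whether sparse models admit a polynomial-time algorithm under smooth perturbations.

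## A Smoothed Eluder Analysis

We work in the setting of Theorem 6. Note that $D\ge4m$.

For a pair $a=(\theta,\theta')\in\Theta'\times\Theta'$, write $h_a=r_\theta-r_{\theta'}$ and $f_a=f_\theta-f_{\theta'}$. The field $f_a(x)$ has covariance $k(x,x')\tilde c(a,a')$, where $\tilde c$ is a kernel with $\tilde c(a,a)\le4$.

For tuples $S=(x_1,\dots,x_m)$ and $I=(a_1,\dots,a_m)$, let $P_S$ and $Q_I$ be the Gram matrices of $k$ and $\tilde c$. Define

$$
v(S)=(\det P_S)^{1/(2m)},\quad w(I)=(\det Q_I)^{1/(2m)},\quad A_{S,I}=[h_{a_t}(x_s)]_{s,t},\quad F_{S,I}=[f_{a_t}(x_s)]_{s,t}.
$$

Hadamard's inequality gives $v(S)\le1$ and $w(I)\le2$.

**Lemma 7 (Volumes control every table).** *With probability at least $1-\delta$, for all $S\in(\mathcal X')^m$ and $I\in(\Theta'\times\Theta')^m$,*

$$
|\det F_{S,I}|^{1/m}\le\sqrt D\,v(S)w(I), \tag{3}
$$

$$
\|A_{S,I}\|_F\ge\frac me\,v(S)w(I). \tag{4}
$$

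*Proof.* Fix $S$ and $I$, and drop the subscripts. For any $m\times m$ matrix $W$, the variable $\langle W,F\rangle$ has variance $\|P^{1/2}WQ^{1/2}\|_F^2$. By Definition 1,

$$
|\langle W,\mathbb EF\rangle|\le\Gamma(m)\,\|P^{1/2}WQ^{1/2}\|_F .
$$

So $P^{1/2}WQ^{1/2}\mapsto\langle W,\mathbb EF\rangle$ is a well-defined linear functional of norm at most $\Gamma(m)$. Representing it by a matrix $Z_0$ gives $\mathbb EF=P^{1/2}Z_0Q^{1/2}$ with $\|Z_0\|_F\le\Gamma(m)$. Hence $F$ has the law of $P^{1/2}(Z_0+Z)Q^{1/2}$, where $Z$ has independent standard Gaussian entries.

Gaussian concentration gives $\|Z\|_F\le2m$ except with probability $e^{-m^2/2}$. In that case, AM–GM applied to the squared singular values gives

$$
|\det(Z_0+Z)|^{1/m}\le\|Z_0+Z\|_F/\sqrt m\le\sqrt D ,
$$

which is (3).

For (4) we may assume $vw>0$. The matrix $A$ is a deterministic shift of $F$. It is therefore Gaussian in $\mathbb R^{m^2}$ with covariance $Q\otimes P$, and its density is at most $(2\pi v^2w^2)^{-m^2/2}$. A ball of radius $\varrho$ in $\mathbb R^{m^2}$ has volume at most $(2\pi e\varrho^2/m^2)^{m^2/2}$. For $\varrho=mvw/e$, the product of these two bounds is $e^{-m^2/2}$.

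The total failure probability is at most $2(|\mathcal X'||\Theta'|^2)^me^{-m^2/2}\le\delta$. ∎

The rest of the argument is deterministic. The next lemma uses the Cauchy–Binet identity that underlies volume sampling (Deshpande et al., 2006).

**Lemma 8 (A nearly triangular block has a large minor).** *Let $b=4m\Lambda$. Let $A$ be a $b\times b$ matrix with $|A_{st}|\le2B$ and $|A_{tt}|\ge\varepsilon$, whose strictly upper triangular part $U$ satisfies $\|U\|_F\le\varepsilon\sqrt b/10$. If $\mathrm{rank}(A-F)\le m$, then $F$ has an $m\times m$ submatrix $F'$ with*

$$
|\det F'|^{1/m}\ge\frac{\varepsilon}{14\sqrt\Lambda}.
$$

*Proof.* The matrix $L=A-U$ is triangular. Its singular values $\sigma_1\ge\dots\ge\sigma_b$ have product at least $\varepsilon^b$, and each is at most $2Bb$. Since $8Bm/\varepsilon\le2^\Lambda$ and $\Lambda\le2^{\Lambda-1}$, we have $2Bb/\varepsilon\le2^{2\Lambda-1}$. Therefore

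$$
\prod_{i>2m}\sigma_i\ge\varepsilon^{b-2m}\,2^{-2m(2\Lambda-1)}=(\varepsilon/2)^{b-2m}.
$$

By AM–GM, $\sum_{i>2m}\sigma_i^2\ge(b-2m)\varepsilon^2/4\ge b\varepsilon^2/8$. By the Eckart–Young theorem, $L$ is at Frobenius distance at least $\varepsilon\sqrt{b/8}$ from every matrix of rank at most $2m$.

For any $G$ of rank less than $m$, we have $F-G=L-(A-F+G)+U$. Thus

$$
\|F-G\|_F\ge\varepsilon\sqrt{b/8}-\varepsilon\sqrt b/10\ge\varepsilon\sqrt b/4 .
$$

Let $\lambda_1\ge\dots\ge\lambda_b$ be the squared singular values of $F$. The last display says that $\tau:=\sum_{i\ge m}\lambda_i\ge b\varepsilon^2/16$. Summing over all $m\times m$ submatrices, Cauchy–Binet gives

$$
\sum_{F'}(\det F')^2=\frac1{m!}\sum_{i_1,\dots,i_m\text{ distinct}}\lambda_{i_1}\cdots\lambda_{i_m}\ge\frac{\tau^m}{m!}.
$$

The inequality holds because each successive sum omits at most $m-1$ indices. There are at most $(b^m/m!)^2$ submatrices, and $m!\ge(m/e)^m$. So one of them satisfies

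$$
(\det F')^2\ge\Big(\frac{m\tau}{eb^2}\Big)^m\ge\Big(\frac{\varepsilon^2}{64e\Lambda}\Big)^m .
$$

The claim follows from $64e<14^2$. ∎

**Proof of Theorem 6.** Work on the event of Lemma 7. Set

$$
b=4m\Lambda,\qquad\eta=\frac{\varepsilon}{14\sqrt{\Lambda D}},\qquad n_0=\big\lceil2\cdot10^5\Lambda^3D\beta/\varepsilon^2\big\rceil\ge b .
$$

Suppose that a sequence satisfying (2) has $N\ge2\Lambda n_0$. Write $A_{st}=h_t(x_s)$ and $F_{st}=f_{\theta_t}(x_s)-f_{\theta'_t}(x_s)$. Then $A-F$ has rank at most $q\le m$. Split the first $2\Lambda n_0$ indices into consecutive groups $G_1,\dots,G_{2\Lambda}$ of size $n_0$.

*Step 1: choosing blocks.* We choose subsets $\mathcal B_\ell\subseteq G_\ell$ of size $b$ in decreasing order of $\ell$, starting from $\mathcal B_{2\Lambda+1}=\emptyset$. Given $\mathcal B_{\ell+1}$, draw $\mathcal B_\ell$ uniformly. By (2),

$$
\mathbb E\sum_{s,t\in\mathcal B_\ell,\ s<t}A_{st}^2\le\Big(\frac b{n_0}\Big)^2n_0\beta,\qquad
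\mathbb E\sum_{s\in\mathcal B_\ell,\ t\in\mathcal B_{\ell+1}}A_{st}^2\le\frac b{n_0}\,b\beta .
$$

Some choice of $\mathcal B_\ell$ therefore makes the two sums together at most

$$
\frac{2b^2\beta}{n_0}\le\frac{m^2\varepsilon^2}{6250\,\Lambda D}\le\Big(\frac{m\eta}{2e}\Big)^2\le\frac{\varepsilon^2b}{100}. \tag{5}
$$

*Step 2: diagonal blocks.* By (5), Lemma 8 applies to the block indexed by $\mathcal B_\ell$. It gives $m$ rows and $m$ columns, which define tuples $S_\ell$ and $I_\ell$. By (3),

$$
v(S_\ell)\,w(I_\ell)\ge\eta . \tag{6}
$$

*Step 3: adjacent blocks.* For $\ell<2\Lambda$, the matrix $A_{S_\ell,I_{\ell+1}}$ lies inside the block with rows $\mathcal B_\ell$ and columns $\mathcal B_{\ell+1}$. By (4) and (5),

$$
v(S_\ell)\,w(I_{\ell+1})\le\eta/2 .
$$

Comparing with (6) gives $w(I_{\ell+1})\le w(I_\ell)/2$. Since $v\le1$ and $w\le2$,

$$
\eta\le w(I_{2\Lambda})\le4\cdot4^{-\Lambda}.
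$$

But $4/\eta=\sqrt\Lambda\cdot56\sqrt D/\varepsilon<2^\Lambda\cdot2^\Lambda$, which is a contradiction. Hence $N<2\Lambda n_0\le10^6D\Lambda^4\beta/\varepsilon^2$.

Finally, an $\varepsilon$-eluder sequence satisfies (2) at some scale $\varepsilon'\ge\varepsilon$ with $\beta=\varepsilon'^2$. Since $\Lambda$ is nonincreasing in the scale, the last claim follows. ∎

## B Proof of Regret Bound

This reduction follows Russo and Van Roy (2013). We include it for completeness. Write $\|h\|_t^2=\sum_{s\le t}h(x_s)^2$.

**Lemma 9 (Anytime confidence sets).** *Fix a covered class and $\theta^\star$. With probability at least $1-\delta$, for all $t\ge1$, we have $\theta^\star\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ satisfies $\|r_\theta-r\|_t^2\le40H_t$.*

*Proof.* Fix $t$ and let $L=\log(4t^2|\mathcal N_t|/\delta)$. For $h'=r_{\theta'}-r$ with $\theta'\in\mathcal N_t$, the variable $\exp\big(\frac14\sum_{s\le t}\xi_sh'(x_s)-\frac1{32}\|h'\|_t^2\big)$ has mean at most one. Also, the conditional mean of $e^{|\xi_s|}$ is at most $2e^{1/2}\le e^{1.2}$. By Markov's inequality, except with probability $\delta/(2t^2)$,

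$$
2\sum_{s\le t}\xi_sh'(x_s)\le\tfrac14\|h'\|_t^2+8L\quad\text{for all }\theta'\in\mathcal N_t,\qquad\sum_{s\le t}|\xi_s|\le1.2t+L .
$$

For any $h=r_\theta-r$, choose $h'$ within $\alpha_t$ of $h$. Using $\|h'\|_t^2\le2\|h\|_t^2+2t\alpha_t^2$ and $\alpha_t\le1$, we obtain

$$
2\sum_{s\le t}\xi_sh(x_s)\le\tfrac12\|h\|_t^2+3t\alpha_t+10L\le\tfrac12\|h\|_t^2+10H_t .
$$

Thus $\mathcal L_t(\theta)-\mathcal L_t(\theta^\star)\ge\frac12\|h\|_t^2-10H_t$ for every $\theta$. This implies both claims at time $t$. A union bound over $t$ finishes the proof. ∎

**Proof of Theorem 2.** For each $n$, apply Theorem 6 to $\mathcal X_n$ and $\mathcal N_n$, with $m=m_n$ and failure probability $\delta/(2n^2)$. Work on these events and on the event of Lemma 9.

Let $\theta_t\in\mathcal C_{t-1}$ attain the score of $x_t$, and put $h_t=r_{\theta_t}-r$. Since $\theta^\star\in\mathcal C_{t-1}$, we have $r_{\theta_t}(x_t)\ge\max_jr(x_{t,j})$. If agent $j^\star$ is optimistic, the score of its suggestion is at least $\max_{\mathcal A_t}r$, and so is $r_{\theta_t}(x_t)$. In both cases it suffices to bound $\sum_{t\le n}h_t(x_t)$.

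Replace $\theta_t$ and $\theta^\star$ by their approximations in $\mathcal N_n$. This gives differences $h_t'$ within $2\alpha_n$ of $h_t$ on $\mathcal X_n$, with

$$
\|h'_t\|_{t-1}^2\le80H_n+8n\alpha_n^2\le\beta:=88H_n .
$$

Let $E=10^6D_n\lceil\log_2(64nB_nD_n)\rceil^4$, and sort the values $|h_t'(x_t)|$ as $\omega_1\ge\dots\ge\omega_n$. Suppose $\omega_l\ge1/n$. The steps with the $l$ largest values, taken in time order, satisfy (2) with scale $\omega_l$ and budget $\max\{\beta,\omega_l^2\}$. Hence $l\le E\max\{1,\beta/\omega_l^2\}$.

For $l>E$ it follows that $\omega_l\le1/n+\sqrt{\beta E/l}$. Also $\omega_l\le2B_n$ for every $l$. Therefore

$$
\sum_{t\le n}h_t(x_t)\le2n\alpha_n+2B_n\min\{n,E\}+1+2\sqrt{\beta En}.
$$

To conclude, use $n\alpha_n\le\min\{n,H_n\}\le\sqrt{nH_n}$ and $\min\{n,E\}\le\sqrt{nE}$. ∎

**Proof of Corollary 3.** Let $u_\theta$ be the contribution of the unperturbed features, so that $q\le d$. The remainder has covariance $k\cdot c$, where $c(\theta,\theta')=\rho^2\sum_i\theta_i\theta_i'$ and the sum runs over the perturbed features.

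Fix a set $S$ of at most $m$ actions. Let $\|\psi_i\|_S$ be the least number such that $|\langle z,\psi_i|_S\rangle|\le\|\psi_i\|_S\,(z^\top P_Sz)^{1/2}$ for all $z$. A linear combination as in Definition 1 has the form $Y=\sum_{i\in J}\langle z_i,\phi_i|_S\rangle$, where $J$ consists of perturbed features from at most $2m$ models. Its variance is $\rho^2\sum_iz_i^\top P_Sz_i$. By Cauchy–Schwarz, any upper bound on $\rho^{-2}\sum_{i\in J}\|\psi_i\|_S^2$ is an admissible $\Gamma(m)^2$.

- For white noise, $\|\psi_i\|_S^2=\sum_{x\in S}\psi_i(x)^2$. This gives $m/\rho^2$ in case (a) and $2m^2/\rho^2$ in case (b).
- In case (c), order $S$ as $x_1<x_2<\cdots$. Independence of increments gives
$$\|\psi_i\|_S^2=\frac{2\psi_i(x_1)^2}{1+x_1}+2\sum_s\frac{(\psi_i(x_{s+1})-\psi_i(x_s))^2}{x_{s+1}-x_s}.$$
The sum over one model is at most $2m$, which gives $4m^2/\rho^2$.
- In case (d), $\|\psi_i\|_S\le\|\psi_i\|_k$, which gives $2m/\rho^2$.

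So $D_n=O(m_n+\rho^{-2})$ in cases (a) and (d), and $D_n=O(m_n/\rho^2)$ in cases (b) and (c).

By Gaussian concentration, with probability at least $1-\delta$, all $j$ and $x$ satisfy

$$
\|\phi_{J_j}(x)\|\le B:=1+\sqrt d+\sqrt{2\log(MK/\delta)}=O(\sqrt H).
$$

Let $\mathcal N_n$ be a union of Euclidean $1/(nB)$-nets of the $M$ unit balls, of total size at most $M(3nB)^d$. The class is then covered with $\alpha_n=1/n$, and $H_n,m_n=\tilde O(H)$. Substituting in Theorem 2 gives the table. ∎

## C Proof of Lower Bound

We perturb the standard multi-task construction (Lattimore and Szepesvári, 2020, Section 24.3).

**Proof of Theorem 4.** Let $\mathcal X=[\kappa]^d$. For $(i,l)\in[d]\times[\kappa]$, let $\psi_{i,l}(x)=\mathbf 1\{x_i=l\}/\sqrt d$, so that $\|\psi(x)\|=1$. Each $a\in[\kappa]^d$ defines the model $\{(i,a_i):i\le d\}$. Let $\theta^a$ equal $\varepsilon=1/(\rho\sqrt{40n})$ on these features and zero elsewhere. Then $\|\theta^a\|\le1$.

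Consider the event that, for all $a$, $x$ and $i$,

$$
\Big|\sum_{i'\le d}g_{i',a_{i'}}(x)\Big|\le d\sqrt{6\log\kappa},\qquad\sum_{l\le\kappa}g_{i,l}(x)^2\le4\kappa .
$$

It fails with probability at most $2K^2K^{-3}+dKe^{-\kappa/2}\le3/K$, because $\kappa\ge400\log K$. On this event, the assumption on $\rho$ gives

$$
\Big|r_{\theta^a}(x)-\frac{\varepsilon}{\sqrt d}\,\#\{i:x_i=a_i\}\Big|\le\frac{\varepsilon\sqrt d}8,\qquad
\frac1\kappa\sum_l\phi_{i,l}(x)^2\le\frac2{d\kappa}+8\rho^2\le10\rho^2. \tag{7}
$$

Fix $i$ and all coordinates of $a$ except $a_i$. Let $\mathbb P_l$ be the law of the interaction when $a_i=l$. Let $\mathbb P_0$ be the law when the coefficient of $(i,a_i)$ is set to zero. The chain rule and (7) give

$$
\frac1\kappa\sum_l\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_l)=\frac{\varepsilon^2}{2}\,\mathbb E_0\sum_{t\le n}\frac1\kappa\sum_l\phi_{i,l}(x_t)^2\le5n\varepsilon^2\rho^2=\frac18 .
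$$

By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$.

Let $N_l$ count the steps at which coordinate $i$ of $x_t$ equals $l$. Since $\sum_lN_l=n$,

$$
\frac1\kappa\sum_l\frac{\mathbb E_lN_l}{n}\le\frac1\kappa+\frac14\le\frac12 .
$$

For uniform $a$, the learner therefore misses at least half of the coordinates on average. Comparing with the action $x=a$ and using (7), its average regret is at least

$$
n\varepsilon\sqrt d\,\Big(\frac12-\frac14\Big)\ge\frac{\sqrt{dn}}{26\rho}.\qquad∎
$$

## D A Polynomial-Time Algorithm for Sparse Models

The algorithm alternates two known tools: elimination under misspecification (Lattimore, Szepesvári and Weisz, 2020) and debiased estimation of single coordinates (Javanmard and Montanari, 2014). Smoothing ensures that the second remains possible on every large set produced by the first.

We use three standard facts.

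- For finitely many vectors $z$ in dimension at most $d$, one can compute in polynomial time a distribution on them with the following property. Its second moment matrix $\Sigma$ has their span as its range, and $z^\top\Sigma^+z\le2d$ for each $z$ (Todd, 2016).
- From $m\ge CL$ independent samples of variance at most $\sigma^2$, median-of-means has error at most $C\sigma\sqrt{L/m}$ with probability $1-e^{-L}$ (Lugosi and Mendelson, 2019).
- UCB on $N$ arms with means in $[-1,1]$ has regret $O(\sqrt{Nn\log(2Nn/\delta)})$ for all $n$, with probability $1-\delta/2$ (see Lattimore and Szepesvári, 2020).

Let $B=1+\sqrt{2\log(4pK/\delta)}$. With probability at least $1-\delta/2$, we have $|\phi_i(x)|\le B$ for all $i$ and $x$. For phase $\ell\ge0$, set

$$
w_\ell=2^{-\ell},\quad\Delta_\ell=4d^{3/2}Bw_\ell,\quad L_\ell=\log\frac{12pK(\ell+1)^2}{\delta},\quad n_\ell=\Big\lceil\frac{CL_\ell}{\rho^2w_\ell^2}\Big\rceil,
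$$

$$
L'_\ell=Cd(\ell+1)\log\frac{2pK}\delta,\qquad N_\ell=\frac{Cd^2B^2L'_\ell}{\rho^2}.
$$

Write $\langle f,f'\rangle_S=|S|^{-1}\sum_{x\in S}f(x)f'(x)$.

> **Algorithm 2.** Start with $S=\mathcal X$ and $J=\emptyset$. In phase $\ell=0,1,\dots$:
>
> 1. Compute the design for $\{\phi_J(x):x\in S\}$ and draw $n_\ell$ actions from it. Put $\hat r(x)=\phi_J(x)^\top\Sigma^+\,n_\ell^{-1}\sum_s\phi_J(x_s)y_s$. Delete from $S$ every $x$ with $\hat r(x)<\max_S\hat r-2\Delta_\ell$.
> 2. If $|S|<N_\ell$, run UCB on $S$ forever.
> 3. For each $i\notin J$, find $a_i:S\to\mathbb R$ minimizing $\langle a_i,a_i\rangle_S$ subject to
> $$\langle a_i,\phi_i\rangle_S=1,\quad\langle a_i,\phi_l\rangle_S=0\ \ (l\in J),\quad|\langle a_i,\phi_l\rangle_S|\le\tfrac1{8d}\ \ (l\notin J\cup\{i\}). \tag{8}$$
> 4. Draw $n_\ell$ actions uniformly from $S$. For each $i\notin J$, let $\hat\theta_i$ be the median-of-means of the values $a_i(x_s)y_s$. Add to $J$ every $i$ with $|\hat\theta_i|>w_\ell/4$.

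Each phase computes one design and solves at most $p$ convex quadratic programs, so the running time is polynomial.

**Lemma 10 (Large active sets are informative).** *With probability at least $1-\delta$, the features are bounded by $B$ and the following holds for all $\ell$, all $J$ with $|J|\le d$, and all $i\notin J$. If $S$ is cut out by at most $\ell+1$ closed halfspaces in $\phi_J(x)$ and $|S|\ge N_\ell$, then (8) has a solution with $\langle a_i,a_i\rangle_S\le8/\rho^2$.*

*Proof.* Fix $\ell$ and $J$, and condition on $\phi_J$. By Sauer's lemma there are at most $(K+1)^{(d+1)(\ell+1)}$ such sets $S$. Fix one of them, of size $N$, and regard the features as vectors in $\mathbb R^S$.

Let $z$ be the projection of $g_i$ onto the orthogonal complement of $\{\phi_l:l\in J\}$. It is a standard Gaussian vector on a subspace of dimension at least $N-d$, and it is independent of $\phi_l$ for $l\notin J\cup\{i\}$. Each of the bounds

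$$
|z^\top\phi_l|\le\|\phi_l\|\sqrt{2L_\ell'},\qquad|z^\top\psi_i|\le\sqrt{2NL_\ell'},\qquad\|z\|^2\ge N-d-2\sqrt{NL_\ell'}
$$

fails with probability at most $2e^{-L'_\ell}$. By the choice of $L_\ell'$, a union bound over $\ell,J,S,i,l$ costs at most $\delta/2$.

Suppose these bounds hold and the features are bounded by $B$. Since $N\ge N_\ell$, the first two quantities are at most $\rho N/(32d)$, and $\|z\|^2\ge N/2$. Hence

$$
z^\top\phi_i=z^\top\psi_i+\rho\|z\|^2\ge\rho\|z\|^2/2\ge\rho N/4 .
$$

The vector $a_i=Nz/(z^\top\phi_i)$ satisfies (8), and $\langle a_i,a_i\rangle_S\le4N/(\rho^2\|z\|^2)\le8/\rho^2$. ∎

**Proof of Theorem 5.** Work on the event of Lemma 10. We show by induction that the following hold at the start of phase $\ell$:

- $S$ contains an optimal action, and all its actions have gap at most $8\Delta_\ell$.
- $J\subseteq\mathrm{supp}\,\theta^\star$, and $|\theta_i^\star|\le w_\ell$ for all $i\notin J$.

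Both statements hold for $\ell=0$.

*Elimination.* Write $r=\langle\theta_J^\star,\phi_J\rangle+\zeta$, where $|\zeta|\le dBw_\ell$. For $x\in S$, let $\chi(x')=\phi_J(x)^\top\Sigma^+\phi_J(x')$. Under the design, $\mathbb E\chi^2\le2d$ and $|\chi|\le2d$. The bias of $\hat r(x)$ is $\mathbb E[\chi\zeta]-\zeta(x)$, whose size is at most $(1+\sqrt{2d})\,dBw_\ell\le3d^{3/2}Bw_\ell$.

After centering, each summand $\chi(x_s)y_s$ is sub-Gaussian with variance proxy $8d^2$. The fluctuation of $\hat r(x)$ is therefore at most $4d\sqrt{L_\ell/n_\ell}\le dw_\ell$, except with probability $2e^{-L_\ell}$. So $|\hat r-r|\le\Delta_\ell$ on $S$. An optimal action survives, and every survivor has gap at most $4\Delta_\ell=8\Delta_{\ell+1}$.

*Screening.* The set $J$ only grows, so $S$ is cut out by at most $\ell+1$ halfspaces in the current $\phi_J$. Thus Lemma 10 applies. By (8), the mean of $a_i(x_s)y_s$ is within $w_\ell/8$ of $\theta^\star_i$, and its variance is at most $16/\rho^2$. Hence $|\hat\theta_i-\theta_i^\star|\le w_\ell/4$, except with probability $e^{-L_\ell}$.

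It follows that no index outside the support is added to $J$, and that every index left out has $|\theta_i^\star|\le w_{\ell+1}$. This completes the induction. The failure probabilities of all phases sum to at most $\delta/2$.

*Regret.* Only $O(\log 2n)$ phases begin by time $n$. Phase $\ell$ contributes at most

$$
8\Delta_\ell\min\{n,2n_\ell\}\le8\Delta_\ell\sqrt{2nn_\ell}=O\big(d^{3/2}B\sqrt{nL_\ell}/\rho\big).
$$

If UCB starts in phase $\ell$, it contributes $O(\sqrt{N_\ell\,n\log(2Kn/\delta)})$, except with probability $\delta/2$. Both contributions are at most $d^{3/2}\sqrt n/\rho$ times a power of $\log(2pKn/\delta)$, up to an absolute constant. ∎
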